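# On the Communication Complexity of Decentralized Bilevel Optimization with I.I.D. Datasets

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized bilevel algorithms for i.i.d. data are analyzed as if all participants had the same loss, but they are run on a finite dataset that is split at random. We determine the number of communication rounds that the second setting requires. Let $K$ participants hold $n$ samples each on a network of diameter $D$, and let $d_x$ be the upper-level dimension. On rings, tori, hypercubes and complete graphs, descending from an arbitrary starting point to squared hypergradient norm $\epsilon$ takes

$$\tilde\Theta\left(\frac1\epsilon\min\left\{D,\ \frac1{\sqrt n}+D\sqrt{\frac{d_x}{Kn}}\right\}\right)$$

rounds, for $\epsilon=\tilde O(1/(Kn))$ and $d_x$ at least polylogarithmic. The lower-level dimension does not appear. Our algorithm exchanges only vectors, needs only mean-square smoothness, and assumes no similarity between local Hessians. The lower bound holds for all randomized algorithms with polynomially many local queries, even with messages of unlimited size.

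## 1 Introduction

In bilevel optimization, an upper-level loss is evaluated at the solution of a lower-level problem. The standard example is hyperparameter tuning, where $x\in\mathbb R^{d_x}$ collects the hyperparameters and $y\in\mathbb R^{d_y}$ is the model. We study

$$\min_x\ F(x)=\frac1N\sum_{i=1}^Nf_i(x,y^*(x)),\qquad \text{s.t.}\quad y^*(x)=\arg\min_y\frac1N\sum_{i=1}^Ng_i(x,y),\tag{1}$$

where the $N=Kn$ samples are divided uniformly at random among $K\ge2$ participants, $n$ to each. Participants communicate only with their neighbors in a network.

Gao, Gu and Thai (2023) proposed two algorithms for participants with i.i.d. data. Both keep Hessians and Jacobians local. To reach $\|\nabla F\|^2\le\epsilon$, their variance-reduced method uses $O(1/(K\epsilon^{3/2}(1-\lambda)^2))$ rounds, where $1-\lambda$ is the spectral gap. Their analysis takes the local objectives to be identical, while their experiments use a random split as in Eq. (1).

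These two settings differ in an important way. With identical objectives, one participant could solve the problem alone, given enough time. With a random split, communication is necessary. It is then natural to ask how much of it the randomness saves, and how the answer depends on $K$ and on the network.

The two standard tools leave this open. Stochastic analyses need fresh samples, and a finite dataset runs out of them as $\epsilon$ decreases. Similarity analyses need local Hessians that are close to the global one, which can fail for large models.

We show that the samples can be reused throughout the optimization. The lower-level solution is determined by $x$ and the pooled data. If it is recomputed from scratch, then everything the algorithm remembers about the split is stored in $x$, which holds $\tilde O(d_x)$ bits. So few bits can spoil only a small part of the pooled data. Our contributions are as follows.

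- We develop a recycling-based decentralized bilevel optimization algorithm, RDBO. It uses $\tilde O(D+\epsilon^{-1}(1/\sqrt n+D\sqrt{d_x/N}))$ rounds on the networks named above, for every $d_y$. Distributed hypergradient descent uses $\tilde O(D/\epsilon)$.
- We prove a matching lower bound for algorithms that must descend from an arbitrary starting point. When there are few hyperparameters, it holds even for one fixed starting point.
- We identify the benefit of adding participants. On a complete graph, the number of rounds can decrease only like $1/\sqrt K$, and the decrease stops at $K\approx d_x$.

## 2 Related Works

**Bilevel optimization.** Ghadimi and Wang (2018) gave the basic analysis of nonconvex-strongly-convex problems. Dagréou et al. (2022) update $x$, $y$ and an adjoint variable together, and we use their update directions. Dagréou et al. (2024) and Zhou and Niu (2026) study the gradient complexity of finite sums on one machine.

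Decentralized methods for heterogeneous data include those of Chen et al. (2022), Yang et al. (2022), Zhang et al. (2023) and Dong et al. (2023). Their guarantees do not improve when a finite dataset is split at random.

**Distributed optimization with random partitions.** The nonconvex lower bounds of Sun and Hong (2019) and Lu and De Sa (2021) place the data adversarially. Arjevani and Shamir (2015) noted that their convex lower bounds do not cover random partitions. Lee et al. (2017) and Shamir (2016) showed that random partitions help for convex problems. They alternate a global gradient with local steps on samples not used before, and RDBO inherits this pattern.

For nonconvex problems, $O(\delta/\epsilon)$ server rounds suffice when local Hessians are within $\delta$ of the global one (Murata and Suzuki, 2021; Patel et al., 2022). For i.i.d. samples with bounded, Lipschitz Hessians in dimension $d$, uniform concentration gives $\delta=\tilde O(\sqrt{d/n})$ (Zhang and Xiao, 2015). Our bound compares the dimension with the pooled sample size $N$ instead, and it counts only the upper-level dimension.

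**Techniques.** The following ingredients are borrowed.

- Making one random string serve all states by a union bound goes back to Adleman (1978) and Newman (1991). Dwork et al. (2015) use description length to justify data reuse, and Jin et al. (2025) reuse samples across accurately solved subproblems.
- Our local steps combine normalized recursive gradients (Fang et al., 2018), nested reference points (Zhou et al., 2020) and the median of means (Nemirovski and Yudin, 1983).
- Lemma 9 is due to Carlen et al. (2006) and Barthe et al. (2011).
- Our lower bound uses hidden random directions (Carmon et al., 2020) in a graph oracle model (Woodworth et al., 2018). It scatters links over samples as Lee et al. (2017) do. Narrow descending valleys appear in Vavasis (1993) and Bubeck and Mikulincer (2020).

## 3 Preliminaries

**Hypergradient.** Let $f$ and $g$ be the averages of the $f_i$ and $g_i$. For $w=(x,y,v)$, define

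$$G_i(w)=\big(\nabla_xf_i-\nabla^2_{xy}g_i\,v,\quad \nabla_yg_i,\quad \nabla^2_{yy}g_i\,v-\nabla_yf_i\big),$$

with derivatives taken at $(x,y)$. Let $G=(G^x,G^y,G^v)$ be the average of the $G_i$. Put $v^*(x)=(\nabla^2_{yy}g)^{-1}\nabla_yf$, evaluated at $(x,y^*(x))$, and $w^*(x)=(x,y^*(x),v^*(x))$. Then $\nabla F(x)=G^x(w^*(x))$.

**Random split.** Each participant owns $n$ of $N$ *positions*. A uniformly random permutation $\pi$ puts sample $\pi(j)$ in position $j$. I.i.d. local datasets have this form after conditioning on the pooled data, so our upper bound applies to them too.

**Computation model.** Between consecutive rounds, a participant may make $Q$ adaptive queries to its own samples. A query to sample $i$ at $(x,y)$ returns $f_i$, $g_i$, their gradients, $\nabla^2_{xy}g_i$ and $\nabla^2_{yy}g_i$. In a round, each participant sends a message to each neighbor. Participants know the network and share random bits, and one of them produces the output.

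**Notations.** The network is connected and has diameter $D$. If it is vertex-transitive, $\mathrm{Vol}(r)$ is the number of participants in a ball of radius $r$. We write

$$\Lambda=\log(N/\epsilon),\qquad \mathrm{rms}(X_i)=\Big(\frac1N\sum_i\|X_i\|^2\Big)^{1/2}.$$

The letters $C$ and $c$ denote large and small positive constants that depend only on the constants in Assumptions 1–3. Tildes hide powers of $\Lambda$.

## 4 Recycling-based Decentralized Bilevel Optimization Algorithm

The constants $\mu$ and $L$ below are those of Section 5. Let $\Pi$ be the projection onto $\mathcal V=\{\|v\|\le L/\mu\}$. We set

$$\gamma=\sqrt\epsilon/2,\qquad \theta=\beta\gamma^2/32,\qquad \tau=c\epsilon,\qquad P=\lceil C\Lambda\rceil,\qquad b=\lceil C\Lambda^2\rceil,$$

where $\beta$ is a small constant. *Rounding* means moving to the nearest point of the grid $(\tau/\sqrt{d_x})\mathbb Z^{d_x}$.

**Global evaluation.** To evaluate a grid point $x$, the network starts from $y=0$ and takes $\lceil C\Lambda\rceil$ steps $y\leftarrow y-G^y/L$. It then starts from $v=0$ and takes $\lceil C\Lambda\rceil$ steps $v\leftarrow\Pi(v-G^v/L)$. It returns

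$$\hat w(x)=(x,y,v),\qquad \hat G(x)=G(\hat w(x)),\qquad \hat F(x)=f(x,y).$$

Each average is computed exactly on a shortest-path tree, so an evaluation takes $O(D\Lambda)$ rounds. Because the iterations restart from zero, the three outputs do not depend on the split.

**Local run.** Let $q$ be a power of two, and let $\ell_t$ be the largest power of two dividing $t$. A *schedule* is a family of disjoint sets of positions $I_{t,p}$, for $1\le t<q$ and $1\le p\le P$, with $|I_{t,p}|=b\ell_t^2$. It uses

$$m=Pb\sum_{t<q}\ell_t^2\le Pbq^2$$

positions. A random schedule is *balanced* if it uses every position with probability $m/N$.

The *median* of $P$ vectors is the one among them that is the center of the smallest ball containing more than half of them. If more than half lie within $\delta$ of a point, then the median lies within $3\delta$ of that point.

> **Algorithm 1: Run**$(x,\text{schedule})$
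>
> 1. Set $w_0=\hat w(x)$ and $u_0=\hat G(x)$.
> 2. For $t=0,\dots,q-1$:
>    - If $t\ge1$, set $u_t=u_{t-\ell_t}+\operatorname{median}_p\ \frac1{|I_{t,p}|}\sum_{i\in\pi(I_{t,p})}\big(G_i(w_t)-G_i(w_{t-\ell_t})\big)$.
>    - If $\|u_t^x\|\le\gamma$, return $x_t$.
>    - Set $x_{t+1}=x_t-\beta\gamma\,u_t^x/\|u_t^x\|$, $\ y_{t+1}=y_t-u_t^y/L$, $\ v_{t+1}=\Pi(v_t-u_t^v/L)$.
> 3. Return $x_q$.

In the schedules of Lemma 5, the iterate travels along a shortest path. Frequent corrections use small batches from nearby participants, and rare corrections use large batches from farther away.

> **Algorithm 2: RDBO**
>
> 1. Round the starting point to $x$ and evaluate it.
> 2. Repeat:
>    - Draw a balanced schedule, independently of earlier ones.
>    - Round the output of Run$(x,\text{schedule})$ to $x'$ and evaluate it.
>    - If $\|\hat G^x(x')\|\le3\gamma/2$ and $\hat F(x')\le\hat F(x)+3\theta$, return $x'$.
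>    - If $\hat F(x')\le\hat F(x)-8q\theta$, set $x\leftarrow x'$.

Different runs may use the same samples. No sample, Hessian or Jacobian leaves its participant. Each message contains $O(d_x+d_y)$ numbers, and $Q=O(n)$ suffices.

## 5 Convergence Analysis

**Assumption 1.** The function $g(x,\cdot)$ is $\mu$-strongly convex for every $x$. Moreover, $\|\nabla_yf\|\le L$ everywhere and $\|y^*(0)\|\le L$.

**Assumption 2.** For each $h_i\in\{\nabla f_i,\nabla_yg_i,\nabla^2_{xy}g_i,\nabla^2_{yy}g_i\}$ and all points $z,z'$,

$$\mathrm{rms}\big(h_i(z)-h_i(z')\big)\le L\|z-z'\|.$$

Moreover, $\mathrm{rms}(\nabla^2_{xy}g_i(z))\le L$.

A starting point $x_{\rm in}$ is *admissible* if $\|x_{\rm in}\|\le L$ and $F(x_{\rm in})-\inf F\le L$. An *$\epsilon$-solution* is a point $x$ with

$$\|\nabla F(x)\|^2\le\epsilon\qquad\text{and}\qquad F(x)\le F(x_{\rm in})+\epsilon.$$

### 5.1 Convergence Rate of Algorithm 2

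**Assumption 3.** The network is vertex-transitive, and $\mathrm{Vol}(r-1)\ge c_0r^2\min\{1,K/D^2\}$ for all integers $1\le r\le D$.

This holds for rings, where $\mathrm{Vol}(r-1)\ge r$ and $K\le3D$. It also holds for complete graphs, hypercubes and equal-sided tori of any fixed dimension at least two, where $\mathrm{Vol}(r-1)=\Omega(r^2)$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $0<\epsilon\le1/2$. With probability at least $1-\epsilon/N$ over the split, RDBO returns an $\epsilon$-solution from every admissible starting point, with the following expected number of rounds.*

*(a) Under Assumption 3,*

$$O\left(D\Lambda^2+\frac{\Lambda^5}\epsilon\min\left\{D,\ \frac1{\sqrt n}+D\sqrt{\frac{d_x}N}\right\}\right).$$

*(b) On every connected network,*

$$O\left(D\Lambda^2+\frac{D\Lambda^5}\epsilon\min\left\{1,\ \frac1{\sqrt n}+\sqrt{\frac{d_x}N}\right\}\right).$$

**Remark 1.** Theorem 1 covers problems that have no Hessian similarity. Index the coordinates of $y$ by the $n$-element subsets $A$ of the samples, and let $g_i=\frac12\|y\|^2+\frac12\sum_{A\ni i}y_A^2$. For every split, every local Hessian is at distance at least $1-1/K$ from the global one.

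### 5.2 Lower Bound

Here messages may have any size, and the algorithm may be told the split.

**Theorem 2.** *There are absolute constants $L,C,c$ with the following property. Let the network be vertex-transitive, and let*

$$N\ge16,\qquad \epsilon\le\frac c{N\Lambda^4},\qquad d_x\ge C\log^2(NQ/\epsilon),\qquad d_y\ge1,$$

*with $\epsilon\le1/2$. Consider any randomized algorithm with $R$ rounds. In each case below, there is a dataset satisfying Assumptions 1 and 2 with $\mu=1$ on which the algorithm succeeds with probability at most $1/10$, over the split and its own randomness.*

*(a) The starting point is $0$, which is admissible. Success means $\|\nabla F(x)\|^2\le\epsilon$, and*

$$R\le\frac c{\epsilon\Lambda^4}\left(\frac1{\sqrt n}+\frac D{\sqrt N}\right).$$

*(b) An admissible starting point is chosen after the split. Success means returning an $\epsilon$-solution, and*

$$R\le\frac{cD}{\epsilon\Lambda^4}\min\left\{1,\sqrt{\frac{d_x}N}\right\}.$$

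Let $R^*$ be the least number of rounds in which some algorithm achieves the following on every dataset. For at least $90\%$ of the splits, and for every admissible starting point, it returns an $\epsilon$-solution with probability at least $1/2$. Theorems 1 and 2, together with Markov's inequality, determine $R^*$.

**Corollary 1.** *Under Assumption 3 and the conditions of Theorem 2, with $Cn\le Q\le\mathrm{poly}(N/\epsilon)$,*

$$R^*=\tilde\Theta\left(\frac1\epsilon\min\left\{D,\ \frac1{\sqrt n}+D\sqrt{\frac{d_x}{Kn}}\right\}\right).$$

*If $d_x=\tilde O(1+K/D^2)$, the same rate is optimal for the fixed starting point $0$.*

**Discussion.** For $d_x\le N$, the rates are as follows, up to logarithmic factors.

| Network | Distributed hypergradient descent | Optimal rate $R^*$ |
|---|---|---|
| Complete graph, hypercube | $1/\epsilon$ | $\sqrt{(1+d_x/K)/n}\,/\epsilon$ |
| Two-dimensional torus | $\sqrt K/\epsilon$ | $\sqrt{d_x/n}\,/\epsilon$ |
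| Ring | $K/\epsilon$ | $\sqrt{Kd_x/n}\,/\epsilon$ |

The random split can therefore help even when each participant has fewer samples than there are hyperparameters. With polylogarithmic $d_x$, a two-dimensional torus is as good as a complete graph, although its spectral gap is of order $1/K$. At fixed $\mu$ and $L$, exchanging Hessians or Jacobians can save only logarithmic factors.

**Remark 2.** In Theorem 2(b) the dataset is fixed before the split, and only the starting point depends on the split. This is the situation of a warm start computed from the same data. For one fixed starting point and large $d_x$, we do not claim that Theorem 1 is optimal.

## 6 Conclusions

We determined, up to logarithmic factors, the round complexity of decentralized bilevel optimization on randomly split data for the standard network families. It is governed by the local sample size, the diameter, and the ratio of hyperparameters to pooled samples. The size of the model plays no role. We did not optimize the logarithmic factors or the dependence on $L/\mu$.

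## References

- L. Adleman. Two theorems on random polynomial time. FOCS, 1978.
- Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.
- F. Barthe, D. Cordero-Erausquin, M. Ledoux, and B. Maurey. Correlation and Brascamp–Lieb inequalities for Markov semigroups. IMRN, 2011.
- S. Bubeck and D. Mikulincer. How to trap a gradient flow. COLT, 2020.
- E. Carlen, E. Lieb, and M. Loss. An inequality of Hadamard type for permanents. Methods and Applications of Analysis, 2006.
- Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. Mathematical Programming, 2020.
- X. Chen, M. Huang, and S. Ma. Decentralized bilevel optimization. arXiv:2206.05670, 2022.
- M. Dagréou, P. Ablin, S. Vaiter, and T. Moreau. A framework for bilevel optimization that enables stochastic and global variance reduction algorithms. NeurIPS, 2022.
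- M. Dagréou, T. Moreau, S. Vaiter, and P. Ablin. A lower bound and a near-optimal algorithm for bilevel empirical risk minimization. AISTATS, 2024.
- Y. Dong, S. Ma, J. Yang, and C. Yin. A single-loop algorithm for decentralized bilevel optimization. arXiv preprint, 2023.
- C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Generalization in adaptive data analysis and holdout reuse. NeurIPS, 2015.
- C. Fang, C. J. Li, Z. Lin, and T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.
- H. Gao, B. Gu, and M. T. Thai. On the convergence of distributed stochastic bilevel optimization algorithms over a network. AISTATS, 2023.
- S. Ghadimi and M. Wang. Approximation methods for bilevel programming. arXiv:1802.02246, 2018.
- Y. Jin, I. Karmarkar, A. Sidford, and J. Wang. Reusing samples in variance reduction. arXiv preprint, 2025.
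- J. D. Lee, Q. Lin, T. Ma, and T. Yang. Distributed stochastic variance reduced gradient methods and a lower bound for communication complexity. arXiv:1507.07595; journal version in JMLR, 2017.
- Y. Lu and C. De Sa. Optimal complexity in decentralized training. ICML, 2021.
- T. Murata and T. Suzuki. Bias-variance reduced local SGD for less heterogeneous federated learning. ICML, 2021.
- A. Nemirovski and D. Yudin. Problem Complexity and Method Efficiency in Optimization. Wiley, 1983.
- I. Newman. Private vs. common random bits in communication complexity. Information Processing Letters, 1991.
- K. K. Patel, L. Wang, B. Woodworth, B. Bullins, and N. Srebro. Towards optimal communication complexity in distributed non-convex optimization. NeurIPS, 2022.
- O. Shamir. Without-replacement sampling for stochastic gradient methods. NeurIPS, 2016.
- H. Sun and M. Hong. Distributed non-convex first-order optimization and information processing: Lower complexity bounds and rate optimal algorithms. IEEE Transactions on Signal Processing, 2019.
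- S. Vavasis. Black-box complexity of local minimization. SIAM Journal on Optimization, 1993.
- B. Woodworth, J. Wang, A. Smith, B. McMahan, and N. Srebro. Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. NeurIPS, 2018.
- S. Yang, X. Zhang, and M. Wang. Decentralized gossip-based stochastic bilevel optimization over communication networks. NeurIPS, 2022.
- Y. Zhang, M. T. Thai, J. Wu, and H. Gao. On the communication complexity of decentralized stochastic bilevel optimization. arXiv:2311.11342, 2023.
- Y. Zhang and L. Xiao. DiSCO: Distributed optimization for self-concordant empirical loss. ICML, 2015.
- D. Zhou, P. Xu, and Q. Gu. Stochastic nested variance reduction for nonconvex optimization. JMLR, 2020.
- Q. Zhou and S. Niu. Accelerating finite-sum bilevel optimization with fully first-order oracles. arXiv:2610.24538, 2026.

# Supplementary Materials

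## A Proof

### A.1 Proof Sketch

**Proof Sketch of Theorem 1.** For a fixed grid point and a fixed schedule, a local run succeeds with probability $7/8$ over the split. Each position belongs to few schedules. Hence, except with probability $e^{-N/(8m)}$, at least half of the schedules succeed from that grid point. This is small enough for a union bound over the grid in $x$. No union bound over $y$ or $v$ is needed, because the evaluation makes them functions of $x$.

**Proof Sketch of Theorem 2.** We build a smooth binary counter in polylogarithmic dimension whose gradient is large until it has counted to the end. Each increment needs a hidden direction, which only a few samples reveal. A random split places these samples some distance apart. A starting point can encode about $d_x$ sample indices, and so can select larger groups of samples that lie far apart.

### A.2 Proof of Theorem 1

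#### A.2.1 Characterization of the Hypergradient

**Lemma 1.** *Let $w=(x,y,v)$ and $w'$ have their last components in $\mathcal V$, and put $\rho=1-\mu/L$. Then $\mathrm{rms}(G_i(w)-G_i(w'))\le C\|w-w'\|$. The maps $w^*$ and $\nabla F$ are $C$-Lipschitz, and*

$$\begin{aligned}
\|G^x(w)-\nabla F(x)\|&\le C\|w-w^*(x)\|,\\
\|y-G^y(w)/L-y^*(x)\|&\le\rho\|y-y^*(x)\|,\\
\|v-G^v(w)/L-v^*(x)\|&\le\rho\|v-v^*(x)\|+C\|y-y^*(x)\|.
\end{aligned}$$

*Proof.* Differentiating the bound for $\nabla_yg_i$ in a direction $a$ gives $\mathrm{rms}(\nabla^2_{yy}g_i\,a)\le L\|a\|$. Together with Assumption 2 and $\|v\|\le L/\mu$, this gives the first claim. It also gives $\mu I\preceq\nabla^2_{yy}g\preceq LI$.

Strong convexity makes $y^*$ Lipschitz with constant $L/\mu$. The map $v^*$ is a product of bounded Lipschitz maps and takes values in $\mathcal V$. The claims on $\nabla F$ follow from $\nabla F=G^x\circ w^*$.

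The last two inequalities follow from $\|I-\nabla^2_{yy}g/L\|\le\rho$, from $G^v(w^*(x))=0$, and from the first claim. ∎

Let $\mathcal X$ be the set of grid points of norm at most $C_1/\sqrt\epsilon$. The constant $C_1$ depends only on $L$ and is fixed in Section A.2.5. Let $\mathcal X^+$ be the set of grid points within distance $2N$ of $\mathcal X$.

By Lemma 1, evaluating $x\in\mathcal X^+$ gives $\|\hat w(x)-w^*(x)\|\le\tau$. Smoothness of $F$ gives $\|\nabla F\|^2\le C(F-\inf F)$. We can therefore take $\tau=c\epsilon\le\beta\gamma$ so small that the following hold.

- **(E)** For $x\in\mathcal X^+$, we have $|\hat F(x)-F(x)|\le\theta$ and $\|\hat G^x(x)-\nabla F(x)\|\le\gamma/8$.
- **(R)** Rounding a point with $F\le\inf F+L+1$ changes $F$ by at most $\theta$ and $\nabla F$ by at most $\gamma/8$.

From now on, either $q=1$, so that a run uses no samples, or

$$q^2\le\frac{c_1N}{d_x\Lambda^5}.\tag{2}$$

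The small constant $c_1$ is chosen after those in $\beta,\tau,P,b$. Eq. (2) implies

$$m\le\frac{Cc_1N}{d_x\Lambda^2}\le\frac N2,\qquad d_x\le N,\qquad \log|\mathcal X^+|\le Cd_x\Lambda.\tag{3}$$

#### A.2.2 Characterization of the Gradient Estimator

**Lemma 2.** *Let $Y_1,\dots,Y_N$ be vectors with mean $\bar Y$, and let $U$ be a uniformly random subset of a given size. For $a\ge0$,*

$$\Pr\left[\frac1N\Big\|\sum_{i\in U}(Y_i-\bar Y)\Big\|>\frac{1+a}{\sqrt N}\,\mathrm{rms}(Y_i)\right]\le(N+1)e^{-2a^2}.$$

*Proof.* Put $A^2=\sum_i\|Y_i-\bar Y\|^2\le N\,\mathrm{rms}(Y_i)^2$. First include each index independently with probability $|U|/N$. The sum has mean zero and expected norm at most $A$. By McDiarmid's inequality, its norm exceeds $(1+a)A$ with probability at most $e^{-2a^2}$.

The prescribed size is a mode of the binomial distribution, so it has probability at least $1/(N+1)$. Conditioning on it proves the claim. ∎

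A run from $x$ with output $\tilde x$ *succeeds* if one of the following holds:

- **(S1)** $F(\tilde x)\le F(x)-16q\theta$.
- **(S2)** $\|\nabla F(\tilde x)\|\le5\gamma/4$ and $F(\tilde x)\le F(x)$.

**Lemma 3.** *For a fixed $x\in\mathcal X$ and a fixed schedule, the run succeeds with probability at least $7/8$ over $\pi$. If $q=1$, it always succeeds.*

*Proof.* Let $e_t=u_t-G(w_t)$, so that $e_0=0$.

*Step 1: small errors imply success.* Suppose that $\|e_s\|\le\beta\gamma$ for all $s<t$. Put $a_s=\|y_s-y^*(x_s)\|$ and $a'_s=\|v_s-v^*(x_s)\|$. For $s<t$, Lemma 1 gives

$$a_{s+1}\le\rho a_s+C\beta\gamma,\qquad a'_{s+1}\le\rho a'_s+Ca_s+C\beta\gamma.$$

Since $a_0,a'_0\le\beta\gamma$, we obtain

$$\|w_s-w^*(x_s)\|\le C\beta\gamma\qquad\text{for all }s\le t,\tag{4}$$

where $C$ does not depend on $\beta$.

If also $\|e_t\|\le\beta\gamma$, then $\|u_t^x-\nabla F(x_t)\|\le C\beta\gamma\le\gamma/4$ for small $\beta$. When the run does not stop at step $t$, it follows that

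$$F(x_{t+1})\le F(x_t)-\tfrac34\beta\gamma^2+C\beta^2\gamma^2\le F(x_t)-16\theta.$$

So if all errors are at most $\beta\gamma$, a complete run satisfies (S1) and a stopped run satisfies (S2). This settles $q=1$.

For $q\ge2$, let $H=\log_2q\le C\Lambda$. The map $t\mapsto t-\ell_t$ reaches zero within $H$ iterations. It therefore suffices to prove

$$\|e_t-e_{t-\ell_t}\|\le\beta\gamma/H\tag{5}$$

at every executed step $t\ge1$.

*Step 2: the unused samples have almost the right mean.* Order the sets $I_{t,p}$ lexicographically. For $\bar x,\bar x'\in\mathcal X^+$, put $Y_i=G_i(w^*(\bar x))-G_i(w^*(\bar x'))$. Let $\mathcal E$ be the event that

$$\frac1N\Big\|\sum_{i\in U}(Y_i-\bar Y)\Big\|\le C\sqrt{\frac{d_x\Lambda}N}\,\|\bar x-\bar x'\|$$

for all such pairs, whenever $U$ is the set of samples in an initial segment of this order. Lemma 2, Eq. (3) and a union bound give $\Pr[\mathcal E]\ge15/16$.

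Suppose that Eq. (5) holds before step $t$, and put $X_i=G_i(w_t)-G_i(w_{t-\ell_t})$. Let $\bar x,\bar x'$ be the roundings of $x_t,x_{t-\ell_t}$. By Eq. (4),

$$\|\bar x-\bar x'\|\le3\ell_t\beta\gamma,\qquad \mathrm{rms}(X_i-Y_i)\le C\beta\gamma,\qquad \mathrm{rms}(X_i)\le C\ell_t\beta\gamma.$$

Let $U$ be the set of samples used before $I_{t,p}$. The mean of $X_i$ outside $U$ differs from the full mean $\bar X$ by $-\frac1{N-|U|}\sum_{i\in U}(X_i-\bar X)$. We bound the contribution of $Y_i$ using $\mathcal E$, and that of $X_i-Y_i$ by Cauchy–Schwarz. On $\mathcal E$, the difference has norm at most

$$C\beta\gamma\left(q\sqrt{\frac{d_x\Lambda}N}+\sqrt{\frac mN}\right)\le\frac{\beta\gamma}{6H},$$

by Eqs. (2) and (3).

*Step 3: the sampling error is small.* Condition on the earlier sets, but not on $\mathcal E$. Then $\pi(I_{t,p})$ is a uniform subset of the unused samples, of which there are at least $N/2$. If Eq. (5) held before step $t$, the mean of $X_i$ over this subset has variance at most

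$$\frac{2\,\mathrm{rms}(X_i)^2}{b\ell_t^2}\le\frac{C\beta^2\gamma^2}b.$$

By the choice of $b$, it deviates from its conditional mean by more than $\beta\gamma/(6H)$ with conditional probability at most $1/10$. Hence at least half of the $P$ sets deviate with probability at most $2^P10^{-P/2}\le1/(16q)$.

Otherwise, on $\mathcal E$, more than half of the means lie within $\beta\gamma/(3H)$ of $\bar X$, and Eq. (5) holds at step $t$. A union bound over the first failing step completes the proof. ∎

#### A.2.3 Characterization of Data Reuse

**Lemma 4.** *Fix a balanced distribution of schedules. With probability at least $1-\epsilon/N$ over $\pi$, the following holds for every $x\in\mathcal X$: a run from $x$ with a random schedule succeeds with probability at least $1/2$.*

*Proof.* Assume $q\ge2$ and fix $x$. Let $p_{\mathsf S}$ be the probability of schedule $\mathsf S$, and let $Z_{\mathsf S}(\pi)$ be the indicator that its run fails.

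The function $F$ and the vectors $\hat w(x),\hat G(x)$ do not depend on $\pi$. Thus $Z_{\mathsf S}$ depends only on the samples in the positions of $\mathsf S$. By Lemma 3, $\mathbb E\,e^{Z_{\mathsf S}}\le1+(e-1)/8\le e^{1/4}$.

Put $c_{\mathsf S}=Np_{\mathsf S}/(2m)$. By balance, these weights sum to $1/2$ over the schedules that use any given position. Lemma 9 yields

$$\mathbb E\exp\Big(\frac N{2m}\sum_{\mathsf S}p_{\mathsf S}Z_{\mathsf S}\Big)\le e^{N/(8m)}.$$

By Markov's inequality, $\sum_{\mathsf S}p_{\mathsf S}Z_{\mathsf S}\ge1/2$ with probability at most $e^{-N/(8m)}$. By Eq. (3), $N/(8m)\ge\log|\mathcal X|+\Lambda$ when $c_1$ is small. A union bound over $\mathcal X$ finishes the proof. ∎

#### A.2.4 Characterization of the Communication Cost

**Lemma 5.** *There is a balanced distribution of schedules, with $q=1$ or $q$ satisfying Eq. (2), whose runs take $O(D\Lambda^2)$ rounds, and for which:*

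*(a) $q\ge c\Lambda^{-5/2}\min\{D\sqrt n,\sqrt{N/d_x}\}$ under Assumption 3;*

*(b) $q\ge c\Lambda^{-5/2}\min\{\sqrt n,\sqrt{N/d_x}\}$ on every connected network.*

*Proof.* Whenever the value of $q$ defined below is less than two, we use $q=1$.

For (b), let $q$ be the largest power of two below $c\Lambda^{-5/2}\min\{\sqrt n,\sqrt{N/d_x}\}$. Then Eq. (2) holds and $m\le n$. Choose a uniformly random participant and $m$ uniformly random positions of that participant. The run is entirely local.

For (a), let $s$ be the largest power of two, possibly with a negative exponent, such that

$$s\le c\Lambda^{-5/2}\min\Big\{\sqrt n,\ \frac1D\sqrt{\frac N{d_x}}\Big\}.$$

Put $q=s\,2^{\lfloor\log_2D\rfloor}$ and $H=\log_2q$. Then $sD/2<q\le sD$, so Eq. (2) holds. Fix a shortest path $k_0,\dots,k_D$. Step $t$ is executed by participant $k_{\lfloor t/s\rfloor}$.

We allocate positions through the following requests.

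- A step with $\ell_t\ge s$ has $r=\ell_t/s$. It requests $Pbs^2r^2$ positions within distance $r-1$ of $k_{t/s}$.
- The steps with $\ell_t<s$ that are executed at one participant together request at most $Pbs^2$ of its positions. We count this as one request with $r=1$.

For a fixed $\ell_t\ge s$, the indices $t/s$ are odd multiples of $r$, so the corresponding balls are disjoint. Each position is therefore eligible for at most $H+1$ requests. By Assumption 3 and the choice of $s$,

$$(H+1)Pbs^2r^2\le c_0nr^2\min\{1,K/D^2\}\le n\,\mathrm{Vol}(r-1).$$

Thus every request asks for at most a fraction $1/(H+1)$ of its eligible positions. Hall's theorem gives disjoint sets that satisfy all requests.

Now apply a uniformly random automorphism of the network, followed by a uniformly random permutation of the positions of each participant. The resulting schedule is balanced.

The executing participant stores at most $H+1$ reference pairs $(w,u)$. Moving them along the path takes $O(D\Lambda)$ rounds. For each power of two $r\le D$, there are at most $D/r$ steps with $\ell_t=rs$, and each gathers its $P$ sums in $O(Pr)$ rounds. The total is $O(D\Lambda^2)$. ∎

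#### A.2.5 Proof of Theorem 1

We first bound the number of accepted moves. By (R), the first grid point satisfies $F\le F(x_{\rm in})+\theta$. While $x\in\mathcal X$, the proposal lies in $\mathcal X^+$. So by (E), every accepted move decreases $F$ by at least $6q\theta$, and there are at most

$$A=\frac{L+1}{6q\theta}=O\Big(\frac1{q\epsilon}\Big)$$

accepted moves. Each has length at most $2q\beta\gamma$, so their total length is at most $22(L+1)/\sqrt\epsilon$. With $C_1=23(L+1)$, induction shows that $x$ never leaves $\mathcal X$.

If the algorithm returns $x'$, then (E) gives

$$\|\nabla F(x')\|\le\tfrac{13}8\gamma\le\sqrt\epsilon,\qquad F(x')\le F(x)+5\theta\le F(x_{\rm in})+\epsilon.$$

So the output is an $\epsilon$-solution.

By (E) and (R), a run satisfying (S2) passes the return test. A run satisfying (S1) gives $\hat F(x')\le\hat F(x)-16q\theta+3\theta$, so it passes the acceptance test.

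On the event of Lemma 4, each iteration therefore returns or accepts with conditional probability at least $1/2$, whatever the history and the starting point. The expected number of iterations is at most $2(A+1)$, and each takes $O(D\Lambda^2)$ rounds. Substituting $q\ge1$ and the bounds of Lemma 5 proves both parts. ∎

### A.3 Proof of Theorem 2

All constants in this section are absolute.

#### A.3.1 Characterization of the Hard Function

Let $T=2^J-1$ and $z=(z_1,\dots,z_J)$ with $z_j\in\mathbb R^{d_0}$. Consider the complete binary tree with leaves $0,\dots,T$. Label each internal vertex by the smallest leaf of its right subtree. Each $t\in\{1,\dots,T\}$ then labels one internal vertex, whose height we call $j(t)$. Leaves $t-1$ and $t$ lie in its left and right subtrees, respectively.

Fix unit vectors $\xi_1,\dots,\xi_T\in\mathbb R^{d_0}$. Let $\psi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$. Define

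$$\omega(s)=16\int_0^s\max\{0,\min(u,2-u)\}\,du,\qquad \varphi(s)=\frac{1+\tanh s}2,\qquad B_j=2^j(1+16j),$$

$$\nu_t(z)=\langle z_{j(t)},\xi_t\rangle-\tfrac12\|z_{j(t)}\|,\qquad \psi_t=\psi\big(2^{-j(t)/2}\nu_t\big).$$

Given $a\in\mathbb R^T$, we attach a function of $z$ to each vertex. Leaf $s<T$ has the function $a_{s+1}\varphi(\langle z_{j(s+1)},\xi_{s+1}\rangle)$, which we call *link* $s+1$. Leaf $T$ has the zero function. An internal vertex $t$ of height $j$, whose children have functions $W_L$ and $W_R$, has the function

$$(1-\psi_t)W_L+\psi_t\,(W_R+B_{j-1})+2^j\omega\big(2^{-j/2}\nu_t\big).\tag{6}$$

Let $W[a]$ be the function of the root. It is affine in $a$. Since $0\le\omega\le16$ and $B_j=2B_{j-1}+16\cdot2^j$, a function at height $j$ takes values in $[0,B_j]$ whenever $a\in[0,1]^T$.

**Lemma 6.** *The gradient of $W[0]$ is bounded by $CJ2^{J/2}$ and is $CJ^2$-Lipschitz. For $W[a]-W[0]$, the absolute value, the gradient norm and the Lipschitz constant of the gradient are all at most $C\|a\|_\infty$.*

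*Proof.* Where $\nu_t>0$, we have $\|\nabla\nu_t\|\le3/2$ and $\|\nabla^2\nu_t\|\le1/(4\nu_t)$. Also $\psi'(s),\omega'(s)\le C\min\{s,1\}$ for $s\ge0$, and both derivatives vanish for $s\le0$.

It follows that at height $j$, the gradient of $\psi_t$ is bounded by $C2^{-j/2}$ and is $C2^{-j}$-Lipschitz. The gradient of the last term of Eq. (6) is bounded by $C2^{j/2}$ and is $C$-Lipschitz.

For $a=0$, let $A_j$ and $A'_j$ bound the gradient and its Lipschitz constant at height $j$. The product rule gives

$$A_j\le A_{j-1}+C2^{-j/2}B_j,\qquad A'_j\le A'_{j-1}+C2^{-j/2}A_{j-1}+C2^{-j}B_j.$$

Hence $A_j\le Cj2^{j/2}$ and $A'_j\le Cj^2$.

The difference $W[a]-W[0]$ obeys the recursion $(1-\psi_t)E_L+\psi_tE_R$, so it is bounded by $\|a\|_\infty$. Its two derivative bounds start at $C\|a\|_\infty$ and grow by at most $C2^{-j/2}\|a\|_\infty$ at height $j$. ∎

**Lemma 7.** *If $\chi\in[1/2,1]$ and $\|z-\chi\nabla W[\mathbf 1](z)\|\le\eta:=1/50$, then $\nu_T(z)>0$.*

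*Proof.* We descend from the root. Suppose that we have reached a vertex $t$ of height $j$, and that the gates $\psi_{t'}$ of its proper ancestors all equal $0$ or $1$ and select this vertex.

Within its subtree, only $\nu_t$ and leaf $t-1$ depend on $z_j$. For $z_j\ne0$, put $\hat z=z_j/\|z_j\|$. The $j$-th block of the hypothesis reads

$$z_j-\alpha\,(\xi_t-\hat z/2)-\kappa\,\xi_t=e,\qquad \|e\|\le\eta.\tag{7}$$

Here $\kappa\ge0$ is $\chi\varphi'(\langle z_j,\xi_t\rangle)$ times the weight of leaf $t-1$. Since $W_R+B_{j-1}-W_L\ge0$, we have $\alpha\ge\chi2^{j/2}\omega'(2^{-j/2}\nu_t)\ge0$.

If $\nu_t\ge2^{j/2}$, then $\psi_t=1$ and we go right.

Otherwise $\alpha\ge8\max\{\nu_t,0\}$. Rewrite Eq. (7) as

$$(\|z_j\|+\alpha/2)\,\hat z=(\alpha+\kappa)\,\xi_t+e.$$

Multiplying by $\|z_j\|/(\|z_j\|+\alpha/2)\le1$ shows that $z_j$ is within $\eta$ of a nonnegative multiple of $\xi_t$. Thus $\nu_t\ge\|z_j\|/2-2\eta$. Taking norms in the same identity gives

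$$\|z_j\|\ge\alpha/2+\kappa-\eta\ge2\|z_j\|+\kappa-9\eta.$$

Therefore

$$\|z_j\|+\kappa\le9\eta=0.18.\tag{8}$$

If $z_j=0$, the terms involving $\nu_t$ have zero gradient, so $\kappa\le\eta$ and Eq. (8) holds again. In both cases $\psi_t=0$, and we go left.

The descent ends at a leaf $s$ of weight one. If $s<T$, we went left at vertex $s+1$, so Eq. (8) holds there. But at that vertex $\kappa\ge\frac14(1-0.18^2)>0.18$, a contradiction. Hence $s=T$, and we went right at vertex $T$. ∎

Let $W^s[a]$ be obtained from $W[a]$ by replacing $\psi_t$ and the $\omega$-term of vertex $t$ by zero, for every $t>s$.

**Lemma 8.** *If $\nu_t(z)\le0$ for all $t>s$, then $W[a]$ and $W^s[a]$ have the same value and gradient at $z$. If $a_{s+1}=0$, then $W^s[a]$ depends only on $\xi_1,\dots,\xi_s$.*

*Proof.* The removed factors and their gradients vanish where $\nu_t\le0$. A leaf $t>s$ lies in the right subtree of vertex $t$, so it has weight zero in $W^s[a]$. The remaining leaves contain only links $1,\dots,s+1$. ∎

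#### A.3.2 Characterization of the Hard Datasets

Choose $h$ disjoint *classes* of $M$ samples each, indexed by the residues modulo $h$, where $h\le C\Lambda$. Put $p=M/N$. A sample in class $l$ *carries* the links $t\equiv l\pmod h$. Let $a^{(i)}_t=1/p$ if sample $i$ carries link $t$, and $a^{(i)}_t=0$ otherwise. The $a^{(i)}$ average to $\mathbf 1$, and $\mathrm{rms}(\|a^{(i)}\|_\infty)\le\sqrt{h/p}$.

Define

$$S=\Lambda^2+\sqrt{h/p},\qquad \sigma=50S\sqrt\epsilon,\qquad V_i(z)=\frac{\sigma^2}S\,W[a^{(i)}](z/\sigma).$$

Let $J$ be the largest integer with $\sigma^2B_J/S\le1/2$. Since $S\le C\Lambda^2\sqrt N$, the assumption on $\epsilon$ gives

$$\sigma\le1,\qquad J\le2\Lambda,\qquad T\ge\frac c{S\epsilon\Lambda},\qquad T\ge2h.\tag{9}$$

The average $V$ of the $V_i$ takes values in $[0,1/2]$. By Lemma 6,

$$\mathrm{rms}(V_i(z))\le C,\qquad \mathrm{rms}(\nabla V_i(z))\le C,\qquad \mathrm{rms}\big(\nabla V_i(z)-\nabla V_i(z')\big)\le C\|z-z'\|.\tag{10}$$

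For the second bound, note that $(\sigma J2^{J/2}/S)^2\le(\sigma^2B_J/S)(J/S)\le1$.

Write $x=(\zeta,z)$, with $\zeta\in\mathbb R^{d_1}$, $d_1=\lfloor d_x/2\rfloor$ and $d_0=\lfloor d_x/(2J)\rfloor$. Any remaining coordinates are unused. For functions $\phi_i(x)$ specified below, set

$$f_i(x,y)=\frac{\|z\|^2}{2S}-y_1,\qquad g_i(x,y)=\frac12\|y\|^2-y_1\phi_i(x).\tag{11}$$

Then $F(x)=\|z\|^2/(2S)-\frac1N\sum_i\phi_i(x)$. If the $\phi_i$ satisfy the bounds in Eq. (10), then Assumptions 1 and 2 hold with $\mu=1$ and an absolute $L$. Every oracle answer is determined by the query, $\phi_i(x)$ and $\nabla\phi_i(x)$.

**Information flow.** Fix the split. Let $s(k,r)$ be the largest $t\le T$ for which there are participants $k_1,\dots,k_t$ such that each $k_l$ holds a carrier of link $l$ and

$$\mathrm{dist}(k_1,k_2)+\dots+\mathrm{dist}(k_{t-1},k_t)+\mathrm{dist}(k_t,k)\le r.$$

The value $t=0$ is always allowed. Two properties follow from the definition.

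1. We have $s(k',r-1)\le s(k,r)$ whenever $k'$ equals $k$ or is adjacent to $k$.
2. Participant $k$ holds no carrier of link $s(k,r)+1$.

Take $\phi_i=V_i$, and suppose that $s(k,R)<T$ for every $k$. Draw the $\xi_t$ independently and uniformly. Consider the *ideal execution*, in which the queries of participant $k$ after $r$ rounds are answered with $W^{s(k,r)}$ in place of $W$.

By Lemma 8 and the two properties, everything this participant has seen depends only on the algorithm's randomness and on $\xi_1,\dots,\xi_{s(k,r)}$. A spherical cap of height $1/2$ in $\mathbb R^{d_0}$ has measure at most $e^{-d_0/8}$. So each of its queries or outputs satisfies $\nu_t>0$ for some $t>s(k,r)$ with probability at most $Te^{-d_0/8}$.

Since $R\le N/\epsilon$, there are $\mathrm{poly}(NQ/\epsilon)$ such points. By the assumption on $d_x$, none of these events occurs with probability at least $0.99$. On that event, Lemma 8 and induction show that the real and ideal executions coincide. Consequently,

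$$\Pr[\text{the output has }\nu_T>0]\le0.01.\tag{12}$$

#### A.3.3 Proof of Theorem 2(a)

Take $\phi_i=V_i$. The origin is admissible, because $F(0)\le0$ and $F\ge-1/2$. Moreover,

$$\nabla_zF=50\sqrt\epsilon\,\big(z/\sigma-\nabla W[\mathbf 1](z/\sigma)\big).$$

By Lemma 7, every successful output has $\nu_T>0$.

Let $h=\lceil\log_2K\rceil+5$, so that $h\le N$. We use two choices of a radius $r$ and a class size $M$.

- Take $r=0$ and $M=\lfloor\min\{K/2,N/h\}\rfloor$. Then $S\le C\Lambda^2\sqrt n$.
- Take $r=\lceil D/2\rceil-1$ and $M=1$. Then $S\le C\Lambda^2\sqrt N$.

In both cases $M\,\mathrm{Vol}(r)\le K/2$. In the second case, this holds because two balls of radius $r$ with centers at distance $D$ are disjoint.

A given ball of radius $r$ contains a sample of every class with probability at most $(M\,\mathrm{Vol}(r)/K)^h\le2^{-h}$. So with probability at least $31/32$, no ball does. On this event, visiting carriers of $h$ consecutive links takes distance at least $r+1$. Hence $s(k,R)<T$ for all $k$ whenever $R<(r+1)\lfloor T/h\rfloor$.

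By Eq. (9), this threshold is at least $c/(\epsilon\Lambda^4\sqrt n)$ for the first choice, and at least $cD/(\epsilon\Lambda^4\sqrt N)$ for the second. Use the choice with the larger threshold.

By Eq. (12), the success probability is at most $1/32+0.01<1/10$ on average over the $\xi_t$. Some fixed choice of the $\xi_t$ achieves this bound. ∎

#### A.3.4 Proof of Theorem 2(b)

*Two distant sets of participants.* Put $r=\lfloor D/(10\log_2K+10)\rfloor$. We claim that there are sets $\mathcal A,\mathcal B$, each with at least $K/8$ participants, at distance at least $r+1$.

If $r=0$, any balanced bipartition works. Otherwise $D\ge20$, and we repeat the following while participants remain. Pick a remaining participant, and let $n_j$ count the remaining participants within distance $jr$ of it. Take the least $j\ge0$ with $n_{j+1}\le2n_j$, so that $j\le\log_2K$. Call those within distance $jr$ a *core*, and remove all those within distance $(j+1)r$.

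Different cores are more than $r$ apart, and together they contain at least $K/2$ participants. Placing disjoint balls along a shortest path of length $D$ shows that $\mathrm{Vol}(t)\le K(2t+1)/D$. Each core therefore has at most $K/4$ participants. Add cores to $\mathcal A$ until $|\mathcal A|\ge K/8$, and put the other cores in $\mathcal B$. This proves the claim.

*The dataset.* Let $h=2$ and $M=\lfloor\min\{N/8,\ d_x/(100\log N)\}\rfloor\ge1$. Then $S\le C\Lambda^2/\delta$, where $\delta=\min\{1,\sqrt{d_x/N}\}$.

There are at most $N^{2M}\le e^{d_x/50}$ ordered pairs $\mathsf P$ of disjoint classes of size $M$. For each pair, construct functions $V_{\mathsf P,i}$ as above with independent directions. Also draw an independent center $\zeta_{\mathsf P}$ uniformly from the sphere of radius $4$ in $\mathbb R^{d_1}$.

A fixed point is within distance $2$ of a given center with probability at most $e^{-d_1/8}$, by the cap bound. Hence all centers are more than $2$ apart with probability at least $1-e^{d_x/25-d_1/8}\ge0.99$.

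Let $\chi:\mathbb R^{d_1}\to[0,1]$ be a fixed smooth radial bump supported in the open unit ball, with $\chi(0)=1$. Use Eq. (11) with

$$\phi_i(\zeta,z)=\sum_{\mathsf P}\chi(\zeta-\zeta_{\mathsf P})\,\big(1+V_{\mathsf P,i}(z)\big).$$

When the centers are separated, the summands have disjoint supports. The product rule then shows that the $\phi_i$ satisfy the bounds in Eq. (10). This dataset does not depend on the split.

*The starting point.* Given the split, choose a pair $\mathsf P$ whose first class is held in $\mathcal A$ and whose second class is held in $\mathcal B$. This is possible because $M\le N/8$. Start from $x_{\rm in}=(\zeta_{\mathsf P},0)$. This point is admissible, since $\|x_{\rm in}\|=4$, $F(x_{\rm in})\le-1$ and $F\ge-3/2$.

For this pair, carriers of consecutive links are at distance at least $r+1$. So $s(k,R)<T$ for all $k$ whenever $R<(T-1)(r+1)$. By Eq. (9), this threshold is at least $cD\delta/(\epsilon\Lambda^4)$.

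*Failure of the algorithm.* Use the ideal execution of Section A.3.2, with all summands other than $\mathsf P$ also deleted. It is independent of the other centers. The probability that some query or output comes within distance $1$ of another center is at most $\mathrm{poly}(NQ/\epsilon)\,e^{d_x/50-d_1/8}\le0.01$.

Combine this with the argument for Eq. (12). Except with probability $0.02$, the real and ideal executions coincide, and the output $(\zeta,z)$ has two properties. It lies outside all other bumps, and it has $\nu_T\le0$ for the directions of $\mathsf P$.

Such an output is not an $\epsilon$-solution. Indeed, $F(\zeta,z)\le-1+\epsilon$ would force $\chi(\zeta-\zeta_{\mathsf P})\ge\frac23(1-\epsilon)\ge\frac12$. Then $\|\nabla_zF\|\le\sqrt\epsilon$ and Lemma 7 would give $\nu_T>0$.

Conditionally on separated centers, the success probability is therefore at most $0.02/0.99<1/10$. Fixing suitable centers and directions completes the proof. ∎

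### A.4 Additional Lemmas

The following inequality is due to Carlen et al. (2006) for singletons and to Barthe et al. (2011) in general. We include its short proof.

**Lemma 9.** *Let $\pi$ be a uniformly random permutation. Let $\Phi_1,\dots,\Phi_l$ be positive functions, where $\Phi_a$ depends only on the restriction of $\pi$ to a set of positions $I_a$. Let $c_a\ge0$ satisfy $\sum_{a:\,j\in I_a}c_a\le1/2$ for every position $j$. Then*

$$\mathbb E\prod_a\Phi_a^{c_a}\le\prod_a(\mathbb E\,\Phi_a)^{c_a}.$$

*Proof.* Let $\mathcal L\Phi(\pi)=\sum_\varsigma(\Phi(\pi\varsigma)-\Phi(\pi))$, where the sum is over all transpositions $\varsigma$. Transpositions form a conjugacy class, so the sum is unchanged if $\pi\varsigma$ is replaced by $\varsigma\pi$. Hence $\Phi_{a,t}=e^{t\mathcal L}\Phi_a$ still depends only on the restriction of $\pi$ to $I_a$. It is positive and tends to $\mathbb E\,\Phi_a$ as $t\to\infty$.

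Put $\Psi_t=\prod_a\Phi_{a,t}^{c_a}$. A transposition changes only those factors whose sets contain one of its two positions, and their exponents sum to at most one. The weighted AM–GM inequality therefore gives

$$\partial_t\Psi_t(\pi)=\Psi_t(\pi)\sum_\varsigma\sum_ac_a\left(\frac{\Phi_{a,t}(\pi\varsigma)}{\Phi_{a,t}(\pi)}-1\right)\ge\sum_\varsigma\big(\Psi_t(\pi\varsigma)-\Psi_t(\pi)\big).$$

The right side has expectation zero, so $\mathbb E\,\Psi_t$ is nondecreasing. Comparing $t=0$ with $t\to\infty$ proves the lemma. ∎
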